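# Constant-Factor Bounds for Budget-Constrained Mini-Batch Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

When two datasets are each split into $k$ mini-batches, the best matching between the batches gives an upper bound on their Optimal Transport (OT) cost, called BHOT. Finding this matching exactly takes $k^2$ mini-batch OT solves. For $\ell_1$ costs, Alvarez-Melis, Fusi, Mackey and Wagner approximate it with about $k^{1+\rho}$ solves, but lose logarithmic factors in the sample size, the dimension and the aspect ratio. We remove all of these factors. For every integer $h\ge2$, a budget of $\tilde O(k^{1+1/h})$ solves gives a $(2h-1+\varepsilon)$-approximation. We also obtain a constant factor in almost linear time whenever the number of batches is at most the batch size. Both algorithms use the dual solution of one mini-batch problem to rule out many other pairs of batches.

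## 1 Introduction

Optimal Transport between large datasets is commonly estimated from mini-batches. Suppose two datasets in $\mathbb R^d$ are each divided into $k$ batches, of sizes $n\le m$, and let $M=km$. Any matching between the batches yields a feasible transport plan, so the average cost of the matched problems bounds the full cost from above. Alvarez-Melis et al. (2022) call the smallest such average the batch-hierarchical OT bound (BHOT).

This bound uses only $k$ mini-batch problems, but identifying them appears to require solving all $k^2$. Alvarez-Melis et al. therefore ask what a smaller budget can achieve. For $\ell_1$ costs of aspect ratio $\Phi$, their BHOT-Tree algorithm uses $k$ solves and has approximation factor $O(\log^2M\log^2(d\Phi)\log k)$. Their BHOT-Star algorithm uses about $k^{1+\rho}$ solves and has factor $O(\rho^{-1}\log M\log(d\Phi))$.

Both algorithms first embed the batches into $\ell_1$, and both pay for the distortion of the embedding. Later techniques reduce this loss to roughly one logarithm. Better bi-Lipschitz embeddings cannot remove it, because the distortion of OT in $\ell_1$ is at least logarithmic (Khot and Naor, 2006).

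In this work we take the accuracy from a different source. An OT solve returns a Kantorovich potential along with its value. That potential gives a lower bound on the cost of *every* pair of batches. We prove that $\tilde O(k^{1+1/h})$ adaptively chosen potentials suffice to find a matching within a factor $2h-1+\varepsilon$ of BHOT (Theorem 4.3). At the budget of BHOT-Star, up to polylogarithmic factors, the guarantee improves as follows:
$$O\big(\rho^{-1}\log M\,\log(d\Phi)\big)\quad\longrightarrow\quad 2\lceil1/\rho\rceil-1+\varepsilon .$$
For example, $\tilde O(k^{3/2})$ solves give the factor $3+\varepsilon$. When $k\le n$, the regime that Alvarez-Melis et al. describe as typical, the solves dominate the running time.

The method also tolerates approximate potentials. This gives a factor depending only on $\rho$ in time $\tilde O(M^{1+\rho}d+k^2M^\rho)$, which is almost linear when $k\le m$ (Theorem 4.4). To our knowledge, earlier methods with this running time lose a factor that grows with the data.

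## 2 Related Work

**Mini-batch Optimal Transport.** Optimal couplings between batches were proposed by Nguyen et al. (2022). The budgeted problem, and the two guarantees we compare against, are due to Alvarez-Melis et al. (2022, Theorems 4.2 and 4.3).

**Embeddings, hashing and spanners.** Chen et al. (2022a) sharpened the quadtree analysis of Andoni et al. (2008) to one logarithm, up to $\log\log$ factors. Jayaram et al. (2024) gave nearest neighbor search over $n$-point sets with approximation $\log n\cdot\mathrm{poly}(\log\log n)$. Andoni et al. (2026) reduce spanners and transport in any metric to batch nearest neighbor search. For $n=m$, combining the last two results approximates BHOT within $\log n\cdot\mathrm{poly}(\log\log n)$ in time about $k^{1+\rho}\,\mathrm{poly}(n,d)$. Alternatively, one can approximate each of the $k^2$ batch costs within $O(1/\rho)$ using a spanner (Har-Peled et al., 2013) and a minimum-cost flow. This takes time about $k^2m^{1+\rho}d$, which exceeds $M^{3/2}$ when $k=m$. Logarithmic lower bounds for $\ell_1$ embeddings hold even on grids (Gartland et al., 2026).

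**Pruning with dual solutions.** Xu et al. (2010) use feasible dual solutions to discard candidates in similarity search under OT. We use the same basic idea. Our contribution is a worst-case bound on how many dual solutions are needed.

**Other techniques we use.** Our trade-off has the form of the one for greedy spanners (Althöfer et al., 1993). Its proof uses entropy increments of random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015). Regularizing a fractional matching so that it withstands deletions comes from decremental matching (Jambulapati et al., 2022; Chen et al., 2023). Sampling guided by a coarse quadtree appears in Indyk (2007) and Chen et al. (2022a). Our approximate potentials use the random partitions of Miller et al. (2013) for Lipschitz extension, in the spirit of Lee and Naor (2005).

## 3 Optimal Transport between Mini-Batches

### 3.1 The batch-hierarchical bound

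The datasets have $N=kn$ and $M=km$ points in $\mathbb R^d$, with $k\ge2$ and $n\le m$. Weights are uniform, as in the algorithms of Alvarez-Melis et al., and the ground cost is the $\ell_1$ distance. The division into batches is given and arbitrary.

Let $P$ be the set of all data points and $V$ the set of all $2k$ batches. We identify a batch with its uniform probability measure. A *pair* $(u,v)$ consists of one batch from each dataset, and $D(u,v)$ is its unregularized OT cost. The cost of a perfect matching is the sum of $D$ over its pairs. Let $\mathrm{OPT}$ be the minimum cost, so that $\mathrm{BHOT}=\mathrm{OPT}/k$.

If $\widetilde{\mathbf W}$ is the permutation matrix of a matching divided by $k$, then $\langle\widetilde{\mathbf W},\mathbf D\rangle\ge\mathrm{BHOT}$. Both numbers are upper bounds on the full OT cost (Alvarez-Melis et al., 2022, Theorem 4.1).

We work in the real RAM model with rounding. The notation $\tilde O$ hides factors polynomial in $\log(Md)$, $h$ and $1/\varepsilon$. It hides no dependence on the aspect ratio.

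### 3.2 Potentials

For $f:P\to\mathbb R$, write $f(u)$ for the mean of $f$ on the batch $u$. Kantorovich–Rubinstein duality states that
$$D(u,v)=\max\{f(u)-f(v): f\text{ is 1-Lipschitz}\}.\tag{1}$$

A *$(\gamma,T,\tau)$-oracle* is a fixed family of 1-Lipschitz functions $f_{uv}:P\to\mathbb R$, one for each pair, such that
$$f_{uv}(u)-f_{uv}(v)\ge D(u,v)/\gamma .$$
A call on $(u,v)$ takes time $T$. After the call, each value $f_{uv}(p)$ takes time $\tau$.

Let $\mathrm{ot}(n,m)\ge nmd$ be the time to form a mini-batch problem and find its value and an optimal dual solution $(a_i),(b_j)$. Standard solvers such as the network simplex return both. If $X_i$ and $Y_j$ are the points of the two batches, put
$$f(p)=\max_i\big(a_i-\|X_i-p\|_1\big).$$
This function is 1-Lipschitz, with $f(X_i)\ge a_i$ and $f(Y_j)\le-b_j$. Exact solves therefore give a $(1,\mathrm{ot}(n,m),O(nd))$-oracle.

## 4 Upper Bounds via Dual Solutions

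All proofs are in Appendix A.

### 4.1 Refuting many pairs with one potential

Consider the graph of pairs that might still have cost at most $\delta$. Suppose we solve one edge and find that its cost exceeds $(2h-1)\delta$. Its potential must then change by more than $\delta$ across some other edge of every cycle of length at most $2h$ through it. By (1), those edges can be discarded without being solved.

We need a quantitative form of this observation. Say that a function $F$ on the vertices *cuts* an edge $uv$ if $|F(u)-F(v)|>\delta$. Say that $F$ is *$s$-weak* if it cuts at most $\deg(u)/s$ edges at every vertex $u$.

**Lemma 4.1.** *Let $G$ be a simple graph with at least one edge and at most $K$ vertices, and let $s\ge8hK^{1/h}$. Call an edge $xy$ hidden if some $s$-weak function $F$ has $|F(x)-F(y)|>(2h-1)\delta$. Then the fraction of hidden edges is at most $\ln K/(h+\ln K)$.*

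So if many edges are far too expensive, the potential of a random edge has a fair chance of removing a $1/s$ fraction of the edges at some vertex. This can happen only $\tilde O(sK)$ times.

### 4.2 Matching along unrefuted claims

Call an instance *normalized* if $P\subset\mathbb Z^d$, the diameter of $P$ is at most a known $\Delta$ with $\log\Delta=\tilde O(1)$, and $\mathrm{OPT}\ge k/\varepsilon$. Lemma A.4 reduces the general case to this one. We take $1/\varepsilon$ to be an integer that is at least 2.

A *claim* $a=(u,v,r,i)$ asserts that $D(u,v)\le r$. The index $i$ names a quadtree used to test the claim. We write $r_a=r$ and $D_a=D(u,v)$. A *plan* on a set $A$ of claims is a vector $w\in\mathbb R_+^A$ with total weight 1 at each batch. Its claimed cost is $c(w)=\sum_ar_aw_a$.

The algorithm alternates between finding a plan of small claimed cost and trying to refute the claims it uses. To limit the number of rounds, it spreads the plan out by minimizing
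$$\Psi(w)=\sum_ar_a\psi(w_a),\qquad \psi(x)=x+\frac\varepsilon L\sum_{j=1}^L(x-2^{-j})_+ .\tag{2}$$
The parameters $L$ and $1/\eta$ are $\tilde O(1)$ and are fixed in Appendix A.2.

> **Algorithm 1: BHOT-Dual**
>
> *Stage 1: initial claims.* Build the set $A\leftarrow A_0$ of Lemma A.1.
>
> *Stage 2: refutation.* Repeat:
> 1. Find a plan $w$ on $A$ minimizing $\Psi$.
> 2. Group the claims with $w_a>2^{-L}$ into classes by $(r,i,j)$, where $2^{-j}<w_a\le2^{-j+1}$.
> 3. In each class, call the oracle on random claims and delete claims refuted by the resulting potentials (procedure Prune, Lemma A.2).
> 4. Let $A^-$ be the set of claims deleted in this round. Stop if $\sum_{a\in A^-}r_aw_a<\eta\,c(w)$.
>
> *Stage 3: rounding.* Round the last plan $w$ to a random perfect matching.

Evaluating each potential on all of $P$ would cost more than forming all $k^2$ cost matrices. We instead estimate $f(u)-f(v)$ from $\tilde O(1)$ points selected by a quadtree. The distortion of the tree affects only the hidden logarithmic factors in the budget and the time.

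**Proposition 4.2.** *On a normalized instance with a $(\gamma,T,\tau)$-oracle, the following holds with probability at least $0.998$. Stages 1 and 2 make $\tilde O(k^{1+1/h})$ oracle calls, take time*
$$\tilde O\big(Md+k^{1+1/h}(T+k\tau)+k^{2+2/h}+k^{2+o(1)}\big),$$
*and produce a plan with $\sum_aw_aD_a\le(1+O(\varepsilon))\,\gamma\,(2h-1)\,\mathrm{OPT}$. Stage 3 takes time $\tilde O(k^2)$ and returns a matching of expected cost $\sum_aw_aD_a$.*

Using exact solves as the oracle gives our main result.

**Theorem 4.3 (BHOT-Dual Guarantee).** *For every integer $h\ge2$ and $\varepsilon\in(0,1)$, there is an algorithm that solves $\tilde O(k^{1+1/h})$ OT problems of size $n\times m$ and returns a matching $\widetilde{\mathbf W}$ such that, with probability at least $0.99$,*
$$\mathrm{BHOT}\le\langle\widetilde{\mathbf W},\mathbf D\rangle\le(2h-1+\varepsilon)\,\mathrm{BHOT}.$$
*Its running time is*
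$$\tilde O\big(k^{1+1/h}(\mathrm{ot}(n,m)+knd)+k^{2+2/h}+k^{2+o(1)}\big),$$
*which is $\tilde O(k^{1+1/h})\cdot\mathrm{ot}(n,m)$ when $k\le n$.*

Taking $h=\Theta(\log k)$ gives the factor $O(\log k)$ with $\tilde O(k)$ solves.

### 4.3 Trading the constant for running time

An almost linear running time needs potentials that are cheap both to construct and to evaluate. They must also be Lipschitz on all of $P$, or they could refute true claims. Lemma A.5 constructs such an oracle with constant $\gamma$.

**Theorem 4.4 (Fast BHOT-Dual Guarantee).** *For every fixed $\rho\in(0,1)$, there is an algorithm that runs in time $\tilde O(M^{1+\rho}d+k^2M^\rho)$ and returns a matching $\widetilde{\mathbf W}$ such that, with probability at least $0.99$,*
$$\mathrm{BHOT}\le\langle\widetilde{\mathbf W},\mathbf D\rangle\le O(\rho^{-4})\,\mathrm{BHOT}.$$

This algorithm solves no mini-batch problem exactly. As with BHOT-Tree, evaluating $\langle\widetilde{\mathbf W},\mathbf D\rangle$ afterwards takes $k$ solves. Both theorems extend to Euclidean costs, since a Gaussian map embeds the data into $\ell_1^{O(\varepsilon^{-2}\log M)}$ with distortion $1+\varepsilon$.

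| Method | Approximation factor | Time to find the matching |
|---|---|---|
| BHOT-Tree | $O(\log^2M\log^2(d\Phi)\log k)$ | $Md$ |
| BHOT-Star | $O(\rho^{-1}\log M\log(d\Phi))$ | $k^{1+\rho}\,\mathrm{ot}(n,n)$ |
| Hashing and a spanner (§2) | $\log n\cdot\mathrm{poly}(\log\log n)$ | $k^{1+\rho}\,\mathrm{poly}(n,d)$ |
| Approximating every pair (§2) | $O(1/\rho)$ | $k^2n^{1+\rho}d$ |
| **Theorem 4.3** | $2\lceil1/\rho\rceil-1+\varepsilon$ | $k^{1+\rho}\,\mathrm{ot}(n,n)$ |
| **Theorem 4.4** | $O(\rho^{-4})$ | $M^{1+\rho}d$ |

**Table 1.** Guarantees for $k\le n=m$ and fixed $\rho,\varepsilon$. Times omit logarithmic factors.

## 5 Discussion

The logarithmic losses in budgeted mini-batch OT can be avoided by keeping the dual solutions of the problems that are solved. Our results are theoretical: the hidden polylogarithmic factors are large, and we have run no experiments. When $k$ is much larger than the batch size, the budget and approximation bounds still hold. The running time is then at least quadratic in $k$, so BHOT-Tree and hashing are faster. We do not know whether a constant factor is possible in almost linear time in that regime, or whether $2h-1$ is optimal for its budget.

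## References

- I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares (1993). On sparse spanners of weighted graphs. *Discrete Comput. Geom.*
- D. Alvarez-Melis, N. Fusi, L. Mackey, T. Wagner (2022). Budget-constrained bounds for mini-batch estimation of optimal transport. arXiv:2210.13630.
- A. Andoni, P. Indyk, R. Krauthgamer (2008). Earth mover distance over high-dimensional spaces. *SODA*.
- A. Andoni, M. Paez, K. Singal, T. Zhang (2026). Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934.
- I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin (2015). Disorder, entropy and harmonic functions. *Ann. Probab.*
- A. Bernstein, D. Nanongkai, C. Wulff-Nilsen (2022). Negative-weight single-source shortest paths in near-linear time. *FOCS*.
- J. van den Brand et al. (2023). A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*.
- X. Chen, R. Jayaram, A. Levi, E. Waingarten (2022a). New streaming algorithms for high dimensional EMD and MST. *STOC*.
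- L. Chen et al. (2022b). Maximum flow and minimum-cost flow in almost-linear time. *FOCS*.
- J. Chen, A. Sidford, T.-W. Tu (2023). Entropy regularization and faster decremental matching in general graphs. arXiv:2312.09077.
- C. Gartland, M. Ostrovskii, Y. Rabani, R. Young (2026). $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434.
- S. Har-Peled, P. Indyk, A. Sidiropoulos (2013). Euclidean spanners in high dimensions. *SODA*.
- P. Indyk (2007). A near linear time constant factor approximation for Euclidean bichromatic matching (cost). *SODA*.
- A. Jambulapati, Y. Jin, A. Sidford, K. Tian (2022). Regularized box-simplex games and dynamic decremental bipartite matching. arXiv:2204.12721.
- R. Jayaram, E. Waingarten, T. Zhang (2024). Data-dependent LSH for the earth mover's distance. arXiv:2403.05041.
- V. Kaimanovich, A. Vershik (1983). Random walks on discrete groups: boundary and entropy. *Ann. Probab.*
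- S. Khot, A. Naor (2006). Nonembeddability theorems via Fourier analysis. *Math. Ann.*
- J. Lee, A. Naor (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.*
- G. Miller, R. Peng, S. C. Xu (2013). Parallel graph decompositions using random shifts. *SPAA*.
- K. Nguyen et al. (2022). On transportation of mini-batches: a hierarchical approach. *ICML*.
- J. Xu, Z. Zhang, A. Tung, G. Yu (2010). Efficient and effective similarity search over probabilistic data based on earth mover's distance. *PVLDB*.

## Appendix A: Proofs

We use two published algorithms. Both apply to directed graphs with $E$ arcs and integer data bounded by $U$ in absolute value.

- **(F1)** An integral minimum-cost flow can be computed deterministically in time $E^{1+o(1)}\,\mathrm{polylog}\,U$ (van den Brand et al., 2023, following Chen et al., 2022b).
- **(F2)** If there is no negative cycle, single-source distances can be computed by a Las Vegas algorithm in time $E\,\mathrm{polylog}(EU)$ (Bernstein et al., 2022). Restarts make the probability of exceeding this time negligible over all our calls, at a logarithmic cost.

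We also use a fact about randomly shifted grids of side $S$. Two points $p,q$ share a cell with probability $\prod_l(1-|p_l-q_l|/S)_+$. Hence
$$1-\|p-q\|_1/S\ \le\ \Pr[p,q\text{ share a cell}]\ \le\ e^{-\|p-q\|_1/S}.\tag{3}$$
For integer points and integer $S$, the shift may be taken to be an integer vector.

### A.1 Proof of Lemma 4.1

Let $X_0,X_1,\dots$ be the stationary simple random walk on $G$ for which $(X_0,X_1)$ is a uniformly random oriented edge. Let $P_x^j$ be the law of the walk after $j$ steps from $x$. Let $H_j=H(X_j\mid X_0)$ denote conditional entropy, so $H_0=0$ and $H_h\le\ln K$.

The law $P_x^{j+1}$ is the average of $P_y^j$ over the neighbors $y$ of $x$, and $X_1$ has the same law as $X_0$. Therefore
$$\mathbb E\,\mathrm{KL}\big(P^j_{X_1}\,\big\|\,P^{j+1}_{X_0}\big)=H_{j+1}-H_j.\tag{4}$$

Fix a hidden edge $xy$, in either orientation, with witness $F$. For $0\le j<h$, let
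$$S=\{z:|F(z)-F(y)|\le j\delta\},\qquad p=h/s.$$
Each step of a walk uses a cut edge with probability at most $1/s$. A walk of $j$ steps from $y$ that avoids cut edges ends in $S$. A walk of $j+1$ steps from $x$ that avoids cut edges ends outside $S$, because $|F(x)-F(y)|>(2j+1)\delta$. Thus $P_y^j(S)\ge1-p$ and $P_x^{j+1}(S)\le p$.

The data-processing inequality gives
$$\mathrm{KL}(P_y^j\|P_x^{j+1})\ge(1-p)\ln\frac1p-\ln2\ge\ln\frac1p-\frac1e-\ln2\ge\frac{\ln K}h+1,$$
where the last step uses $\ln8-1/e-\ln2>1$. Let $\phi$ be the fraction of hidden edges. Divergences are nonnegative, so summing (4) over $j<h$ yields $\phi(\ln K+h)\le\ln K$. ∎

### A.2 Proof of Proposition 4.2

There are four steps. We first show how to test claims cheaply, and then how to prune one class. Next we bound the number of rounds. Finally we bound the cost of the last plan and round it.

#### Step 1: Testing claims on a few points

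Let $\mathcal R=\{\lceil(1+\varepsilon)^j\rceil: j\ge0,\ (1+\varepsilon)^{j-1}\le\Delta\}$.

**Lemma A.1.** *There are $\lambda,I=\tilde O(1)$ such that in time $\tilde O(Md+k^2)$ we can build a set $A_0$ of claims, with $r\in\mathcal R$ and $1\le i\le I$, that has the following properties with probability at least $0.999$.*

1. *Every pair has a claim in $A_0$ with $D(u,v)\le r\le(1+\varepsilon)D(u,v)+1$.*
2. *Every $a\in A_0$ has $D_a\le\lambda r_a$.*
3. *For every $f$ in the oracle family and every $(r,i)$, there is a function $\hat f:V\to\mathbb R$ with the following property. For each claim $(u,v,r,i)\in A_0$, the difference $\hat f(u)-\hat f(v)$ is within $\varepsilon r$ of $f(u)-f(v)$. After the call for $f$, this difference can be computed in time $\tilde O(\tau)$.*

*Proof.* **Quadtrees.** Let $J=\lceil\log_2\Delta\rceil$. Take nested grids of sides $1,2,\dots,2^J$ with a common random shift, and add a root containing all of $P$. Choose a data point $p_e$ in each nonempty cell $e$. For a non-root cell, let $q_e$ be the point chosen in its parent, and put $\ell_e=\|p_e-q_e\|_1$.

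Define a vector $z_u$, indexed by the cells with $\ell_e>0$, whose entry $z_u(e)$ is $\ell_e$ times the mass of $u$ in $e$. For 1-Lipschitz $f$, telescoping along the tree gives
$$f(u)-f(v)=\langle g_f,z_u-z_v\rangle,\qquad g_f(e)=\frac{f(p_e)-f(q_e)}{\ell_e}\in[-1,1].\tag{5}$$
By (1), it follows that $\|z_u-z_v\|_1\ge D(u,v)$ always.

Put $\omega=\ln(20M^2(J+1))$. By (3), with probability at least $0.9$ the data in every cell have diameter at most $\omega$ times its side. In that case $\ell_e\le2\omega\,\mathrm{side}(e)$ for all $e$. Applying (3) to an optimal transport plan also gives
$$\mathbb E\sum_e\mathrm{side}(e)\,|u(e)-v(e)|\le2(J+1)D(u,v).$$
By Markov's inequality, each pair has $\|z_u-z_v\|_1\le\lambda_0D(u,v)$ with probability at least $0.8$, where $\lambda_0=40(J+1)\omega$. We build $I=O(\log k)$ independent trees. Except with probability $10^{-4}$, every pair then satisfies this bound in some tree.

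**Shared rounding.** Fix $(r,i)$ and work in tree $i$. Let $\theta=\varepsilon^2r/(\lambda_0\chi)$, where $\chi$ is a sufficiently large constant times $\ln(kI|\mathcal R|)$. Draw independent uniform variables $\xi_e\in[0,1)$, shared by all batches. Define
$$Z_u(e)=\lfloor z_u(e)/\theta+\xi_e\rfloor,\qquad\hat f(u)=\theta\langle g_f,Z_u\rangle .$$
For a pair, write $y=z_u-z_v$ and $Y=\theta(Z_u-Z_v)$. We put $(u,v,r,i)$ in $A_0$ if and only if $\|Y\|_1\le2\lambda_0r$.

The coordinates of $Y$ are independent. Each $Y_e$ has mean $y_e$ and is obtained by rounding $y_e$ up or down to a multiple of $\theta$. So $|Y_e-y_e|\le\theta$ and $\mathrm{Var}\,Y_e\le\theta|y_e|$. Also $\langle\mathrm{sign}(y),Y\rangle=\|Y\|_1$. For any fixed $g$ with entries in $[-1,1]$, Bernstein's inequality gives
$$\Pr\big[|\langle g,Y-y\rangle|>x\big]\le2\exp\Big(-\frac{x^2}{2\theta\|y\|_1+\theta x}\Big).$$
Each of the following statements therefore fails with probability at most $2e^{-\chi/9}$.

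- If $\|y\|_1\le\lambda_0r$, the claim is in $A_0$. Take $g=\mathrm{sign}(y)$ and $x=\lambda_0r$.
- If $\|y\|_1>4\lambda_0r$, the claim is not in $A_0$. Take $g=\mathrm{sign}(y)$ and $x=\|y\|_1/2$.
- If $\|y\|_1\le4\lambda_0r$, then $|\langle g_f,Y-y\rangle|\le\varepsilon r$. Take $g=g_f$ and $x=\varepsilon r$.

The oracle family has $k^2$ members and is independent of the trees and of the $\xi_e$. A union bound over all functions, pairs and $(r,i)$ proves the three properties with $\lambda=4\lambda_0$, apart from the running times. Since the bound covers the whole family, potentials may later be chosen adaptively.

**Running time.** Each $Z_u$ has at most $m(J+1)$ nonzero entries. Store it in a binary trie on the coordinate indices. Give equal subtries equal names by sorting them level by level. The trees and tries take time $\tilde O(Md)$ in total.

By descending only into subtries with different names, we list the coordinates where $Z_u$ and $Z_v$ differ in time $\tilde O(1)$ each. A claim in $A_0$ has at most $2\lambda_0r/\theta=\tilde O(1)$ such coordinates. Stopping once this number is exceeded decides membership in $A_0$ in time $\tilde O(1)$. For a member, $\hat f(u)-\hat f(v)$ needs two evaluations of $f$ per listed coordinate. ∎

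From now on we assume that these properties hold. Set
$$\eta=\varepsilon/\lambda,\qquad L=\lceil\log_2(\Delta|A_0|)\rceil,\qquad\kappa=\gamma\big((2h-1)(1+\varepsilon)+\varepsilon\big).$$
Call a claim *true* if $D_a\le r_a$, and *bad* if $D_a>\kappa r_a$.

#### Step 2: Pruning one class

A class $E_0$ consists of claims with the same $(r,i)$, so it is a simple bipartite graph on $V$. Put $K=2k$ and $\delta=(1+\varepsilon)r$. For a failure probability $\zeta$, let
$$s=\frac{32hK^{1/h}}\eta,\qquad Q_0=4sK\ln(1+k),\qquad p_0=\frac{\eta}{2(1+\ln K)},$$
$$Q=\Big\lceil\frac{8(Q_0+\ln(2/\zeta))}{p_0}\Big\rceil,\qquad q=\Big\lceil2s\ln\frac{2(KQ+k^2)}\zeta\Big\rceil .$$

> **Prune.** Fix a spanning forest of $E_0$. Repeat $Q$ times, or until no edge remains:
> 1. Choose a uniformly random remaining edge and call the oracle to get its potential $f$.
> 2. Sum differences along the forest to obtain $\hat f$, up to an additive constant on each component.
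> 3. For each vertex in turn, *draw* $q$ independent uniform remaining edges at that vertex, and delete those cut by $\hat f$. Repeat the draw until it finds no cut edge or the vertex is isolated.

**Lemma A.2.** *Prune deletes no true claim. With probability at least $1-\zeta$, it leaves at most $\eta|E_0|$ bad claims. It makes at most $Q$ oracle calls and takes additional time $\tilde O(KQ\tau+q(KQ+k^2))$.*

*Proof.* If $\hat f$ cuts $uv$, then $|f(u)-f(v)|>r$. So $D(u,v)>r$ by (1), and the claim is not true.

Every draw either deletes an edge or finishes the work at a vertex. There are thus at most $KQ+k^2$ draws, which gives the running time. Suppose a draw is made when more than a $1/(2s)$ fraction of the vertex's edges are cut. It finds none with probability at most $e^{-q/(2s)}$. Let $\mathcal E$ be the event that this never happens, so $\Pr[\mathcal E]\ge1-\zeta/2$.

Call an iteration *productive* if its function $\hat f$ is not $s$-weak in the graph at the start of the iteration. Then some vertex $u$ starts with more than $\deg(u)/s$ cut edges. On $\mathcal E$, at most $\deg(u)/(2s)$ of them survive. Hence $\sum_v\ln(1+\deg v)$ decreases by at least
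$$\frac{\deg(u)/(2s)}{1+\deg(u)}\ge\frac1{4s}.$$
This sum starts at no more than $K\ln(1+k)$ and never increases. So on $\mathcal E$ there are at most $Q_0$ productive iterations.

Now suppose an iteration starts with edge set $E$ containing more than $\eta|E_0|\ge\eta|E|$ bad edges. Let $\deg$ denote degree in $E$. Starting from the graph of bad edges, repeatedly remove any vertex $u$ with fewer than $\eta\deg(u)/4$ remaining edges. This loses at most $\eta|E|/2$ edges. We obtain a graph $G'$ with more than $\eta|E|/2$ edges, all bad, in which $\deg_{G'}(u)\ge\eta\deg(u)/4$. A function that is $s$-weak on $E$ is therefore $8hK^{1/h}$-weak on $G'$.

The potential $f$ of a bad edge $xy$ satisfies
$$|\hat f(x)-\hat f(y)|>\kappa r/\gamma-\varepsilon r=(2h-1)\delta .$$
So any edge of $G'$ whose choice would be unproductive is hidden in $G'$. By Lemma 4.1, at least a $1/(1+\ln K)$ fraction of the edges of $G'$ are not hidden. The iteration is thus productive with conditional probability at least $p_0$.

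Mark each of the $Q$ iterations that is productive or starts with at most $\eta|E_0|$ bad edges, including iterations skipped because the graph is empty. Each is marked with conditional probability at least $p_0$. By a Chernoff bound, more than $Q_0$ are marked with probability at least $1-\zeta/2$. On $\mathcal E$ they cannot all be productive. So the number of bad edges reaches at most $\eta|E_0|$, and it never increases afterwards. ∎

#### Step 3: The number of rounds

Let $\Psi^*(A)$ be the minimum of (2) over plans on $A$. For $x\ge0$ we have $x\le\psi(x)\le(1+\varepsilon)x$. True claims are never deleted, so by Lemma A.1(1) an optimal matching always gives a feasible plan. Using $r_a\ge1$ and $k\le\varepsilon\,\mathrm{OPT}$, the minimizer $w$ satisfies
$$k\le c(w)\le\Psi^*(A)\le(1+\varepsilon)(1+2\varepsilon)\,\mathrm{OPT}\le3k\Delta.\tag{6}$$

**Lemma A.3.** *Let $w$ minimize $\Psi$ on $A$, and suppose that $w_a>2^{-L}$ for all $a\in A^-$. Then*
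$$\Psi^*(A\setminus A^-)\ge\Psi^*(A)+\frac\varepsilon{2L}\sum_{a\in A^-}r_aw_a .$$

*Proof.* By optimality, there are subgradients $\sigma_a\in\partial\psi(w_a)$ such that $\sum_ar_a\sigma_a(w'_a-w_a)\ge0$ for every plan $w'$ on $A$. Hence
$$\Psi(w')-\Psi(w)\ge\sum_ar_a\big[\psi(w'_a)-\psi(w_a)-\sigma_a(w'_a-w_a)\big].$$
Every bracket is nonnegative by convexity. Suppose $w'$ vanishes on $A^-$. The subgradient $\sigma_a$ is at least the left derivative of $\psi$ at $w_a$. So for $a\in A^-$ the bracket is
$$\sigma_aw_a-\psi(w_a)\ge\frac\varepsilon L\sum_{1\le j\le L:\ 2^{-j}<w_a}2^{-j}\ge\frac{\varepsilon w_a}{2L}.\qquad∎$$

Since $c(w)\ge\Psi^*(A)/2$, every round except the last multiplies $\Psi^*$ by at least $1+\varepsilon\eta/(4L)$. By (6), there are $O(L\log(3\Delta)/(\varepsilon\eta))=\tilde O(1)$ rounds. Each has at most $|\mathcal R|IL$ classes. We can thus choose $\zeta$, with $1/\zeta=\tilde O(1)$, so that all calls to Prune succeed with probability at least $0.999$.

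#### Step 4: The final plan

We split $\sum_aw_aD_a$ for the last plan into four parts.

- Claims with $w_a\le2^{-L}$ contribute at most $|A_0|2^{-L}\Delta\le1\le\varepsilon\,\mathrm{OPT}$.
- Other claims that are not bad contribute at most $\kappa\,c(w)$.
- Bad claims deleted in the last round contribute at most $\lambda\eta\,c(w)$, by the stopping rule and Lemma A.1(2).
- Surviving bad claims make up at most an $\eta$ fraction of each class, and so at most a $2\eta$ fraction of its weight. They contribute at most $2\lambda\eta\,c(w)$.

Together with (6), this gives
$$\sum_aw_aD_a\le(\kappa+3\varepsilon)\,c(w)+\varepsilon\,\mathrm{OPT}\le(1+O(\varepsilon))\,\gamma(2h-1)\,\mathrm{OPT}.$$

To minimize $\Psi$, replace each claim by $L+1$ parallel arcs, one for each linear piece of $\psi$ on $[0,1]$. Scale flows by $2^L$ and costs by $L/\varepsilon$. This is an integral minimum-cost flow problem with $\tilde O(k^2)$ arcs. By (F1), we obtain a minimizer with entries in $2^{-L}\mathbb Z$.

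Stage 3 is the standard bit-by-bit rounding. Sum $w$ over the claims of each pair to get a doubly stochastic matrix. For $j=L,\dots,1$, the entries that are odd multiples of $2^{-j}$ form a bipartite graph with even degrees. Decompose it into cycles. Along each cycle, alternately add and subtract $2^{-j}$, with a uniformly random initial sign. This preserves nonnegativity, row and column sums, and expectations. The result is a permutation matrix.

**Computational efficiency.** Stage 1 takes time $\tilde O(Md+k^2)$, and the flow computations take $\tilde O(k^{2+o(1)})$. There are $\tilde O(1)$ calls to Prune, each with $Q=\tilde O(k^{1+1/h})$ and $q=\tilde O(k^{1/h})$. Rounding takes time $O(Lk^2)$. Adding these gives the stated bounds. ∎

### A.3 Proof of Theorem 4.3

**Lemma A.4 (Normalization).** *Given $\bar\kappa\ge1$, the following can be done in time $\tilde O(Md)$ with probability at least $0.998$. We either find a matching of cost zero, or move the points to obtain a normalized instance with $\Delta=\mathrm{poly}(M,d,\bar\kappa,1/\varepsilon)$. In the second case, for $1\le\kappa'\le\bar\kappa$, every $\kappa'$-approximate matching of the new instance is $(1+\varepsilon)\kappa'$-approximate for the original one.*

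*Proof.* **A crude estimate.** Let $\xi$ be uniform in $[-1,1]^l$ and let $z\in\mathbb R^l$. Then $|\langle\xi,z\rangle|\le\|z\|_1$ always. Conditioning on all coordinates except the one where $|z|$ is largest shows that
$$\Pr\big[|\langle\xi,z\rangle|<\beta\|z\|_1/l\big]\le\beta .$$
Take $\beta=10^{-4}M^{-2}$ and apply this twice.

First project the data points onto a line. There, the OT cost of two batches is the $\ell_1$ distance between two vectors indexed by the gaps between consecutive points. Each entry is the length of the gap times the mass to its left. Then project these vectors to scalars $\varphi(u)$, which can be computed by sorting and prefix sums.

Except with probability $3\cdot10^{-4}$, every pair satisfies
$$D(u,v)/\Gamma\le|\varphi(u)-\varphi(v)|\le D(u,v),\qquad\Gamma=2Md/\beta^2.$$
Matching the scalars in sorted order gives a value $\Lambda$ with $\Lambda\le\mathrm{OPT}\le\Gamma\Lambda$. If $\Lambda=0$, this matching has cost zero.

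**Small scales.** Otherwise, rescale so that $\Lambda=3kd/\varepsilon$, and round each point to the nearest integer point. The cost of any matching changes by at most $kd\le\varepsilon\,\mathrm{OPT}/3$. The new optimum $\mathrm{OPT}_1$ lies in $[k/\varepsilon,\,2\Gamma\Lambda]$.

**Large scales.** Every mini-batch problem has an optimal transport plan whose entries are multiples of $1/(nm)$. Fix such plans for the pairs of an optimal matching. The distances in their supports sum to at most $2nm\Gamma\Lambda$.

Take a random grid of side $S=\lceil2000\,\bar\kappa\,nm\,\Gamma\Lambda\rceil$. By (3), with probability at least $0.999$ none of these plans moves mass between cells. Translate the nonempty cells by integer vectors so that they lie in a row, separated by gaps of length $S$. The diameter is now at most $(4M+d)S$, and the optimum is at most $\mathrm{OPT}_1$.

A $\bar\kappa$-approximate matching of this last instance costs less than $S/(nm)$. Its optimal plans with entries in $\frac1{nm}\mathbb Z$ therefore stay inside cells. So the matching was no more expensive before the translation. In particular, the optimum still equals $\mathrm{OPT}_1$. A $\kappa'$-approximate matching thus has original cost at most
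$$\kappa'(1+\varepsilon/3)\,\mathrm{OPT}+\varepsilon\,\mathrm{OPT}/3\le(1+\varepsilon)\kappa'\,\mathrm{OPT}.\qquad∎$$

To prove the theorem, apply Lemma A.4 with $\bar\kappa$ a sufficiently large constant times $h$. Then apply Proposition 4.2 with the exact oracle of §3.2.

Run Stage 3 independently $O(1/\varepsilon)$ times. Evaluate each matching with $k$ solves and keep the cheapest. By Markov's inequality, each matching costs more than $1+\varepsilon$ times its expectation with probability at most $1/(1+\varepsilon)$. So the cheapest is within that factor with probability at least $0.999$.

The total failure probability is at most $0.005$, and the approximation factor is $(1+O(\varepsilon))(2h-1)$. Replacing $\varepsilon$ by a small constant times $\varepsilon/h$ gives $2h-1+\varepsilon$.

**Computational efficiency.** Substitute $T=\mathrm{ot}(n,m)$ and $\tau=O(nd)$ in Proposition 4.2, and note that $Md\le k\cdot\mathrm{ot}(n,m)$. If $k\le n$, then $knd$ and $k^2$ are both at most $nmd\le\mathrm{ot}(n,m)$, so the solves dominate. ∎

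### A.4 Proof of Theorem 4.4

**Lemma A.5 (Fast potentials).** *Fix $\rho\in(0,1)$. On a normalized instance, preprocessing in time $\tilde O(M^{1+2\rho}d)$ yields, with probability at least $0.999$, a $(\gamma,T,\tau)$-oracle with*
$$\gamma=O(\rho^{-3}),\qquad T=\tilde O(mM^{2\rho}),\qquad\tau=\tilde O(M^\rho).$$

*Proof.* **A spanner on the points.** We follow Har-Peled et al. (2013). For each power of two $R\le2\Delta$, partition $P$ by the common refinement of $\lceil\rho\log_2M\rceil$ independent random grids of side $2R$. In each part add a star whose edges carry their $\ell_1$ lengths.

Suppose $R/2<\|p-q\|_1\le R$. By (3), the two points share a part with probability at least $M^{-\rho}/2$. The part of $p$ contains a point farther than $10R/\rho$ from $p$ with probability at most $2M\cdot M^{-5}\le M^{-\rho}/4$. Repeating $O(M^\rho\log M)$ times per scale gives a graph $H$ with $\tilde O(M^{1+\rho})$ edges. Except with probability $10^{-4}$, its integer-valued metric satisfies
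$$\|p-q\|_1\le d_H(p,q)\le\sigma_1\|p-q\|_1\quad\text{for all }p,q\in P,\qquad\sigma_1=O(1/\rho).$$

**Cores.** Let $\sigma=16/\rho$, and let $R_{\max}$ be the least power of two that is at least $2\sigma_1\Delta$. For each $R\in\{0,1,2,4,\dots,R_{\max}\}$ we build a family of subsets of $P$, called $R$-cores, with three properties.

- (i) Every point lies in an $R$-core.
- (ii) Every $R$-core has $d_H$-diameter at most $\sigma R$.
- (iii) Each point $p$ has $\tilde O(M^\rho)$ *nearby* $R$-cores, meaning cores $C$ with $d_H(p,C)\le R$. They are stored with $p$, together with these distances.

For $R=0$ take the singletons. For $R\ge1$, draw independent exponential variables $\xi_z$, $z\in P$, of rate $\nu=\rho\ln M/(2R)$. Assign each $p$ to the center $z$ maximizing $\xi_z-d_H(z,p)$ (Miller et al., 2013). The core of a cluster consists of the points whose closed $R$-ball lies in the cluster.

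If the best value at $p$ exceeds all others by more than $2R$, then $p$ lies in a core. For every real $x$ we have $\Pr[\xi_z>x+2R]\ge e^{-2\nu R}\Pr[\xi_z>x]$. Conditioning on the other variables and summing over $z$ shows that $p$ lies in a core with probability at least $M^{-\rho}$.

Discard the partition if some $\xi_z$ exceeds $8R/\rho$. This has probability at most $2M^{-3}\le M^{-\rho}/2$. In a retained partition every point is within $8R/\rho$ of its center, which gives (ii). Repeating $\tilde O(M^\rho)$ times gives (i) at all scales, except with probability $10^{-4}$.

A point within distance $R$ of a core lies in that core's cluster. Each partition therefore contributes at most one nearby core, which gives (iii). The clusters, the distances to their complements, and the distances to the cores each take one multi-source Dijkstra computation on $H$. The preprocessing time follows.

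**An oracle call.** Given $(u,v)$, let $S$ be the set of their points. Call a core *active* if it meets $S$. Form a graph whose vertices are the points of $S$ and the active cores. Cores of different positive scales are distinct vertices, and each $0$-core is identified with its point. For $R\ge1$, join each $x\in S$ to each nearby active $R$-core by an edge of length $R$. This graph has $\tilde O(mM^\rho)$ edges and is connected through the scale $R_{\max}$.

Two neighbors of an $R$-core are within $d_H$-distance $(\sigma+2)R$. So distances between points of $S$ in this graph are at least $2/(\sigma+2)$ times their $\ell_1$ distances.

Use (F1), with masses scaled by $nm$, to transport $u$ to $v$ optimally in this graph. Distances in the residual graph, computed by (F2), give an optimal dual solution $g$. It is 1-Lipschitz on the graph, and
$$g(u)-g(v)\ge\frac{2D(u,v)}{\sigma+2}.$$
The call takes time $\tilde O((mM^\rho)^{1+o(1)})=\tilde O(mM^{2\rho})$.

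**Extension to all points.** Put $b=16(\sigma+1)$. For an active $R$-core $C$ and $p\in P$, define
$$t_C(p)=g(C)+R+b\,\big(d_H(p,C)-R/2\big)_+,\qquad F(p)=\min_{C\text{ active}}t_C(p).$$
As a minimum of $b$-Lipschitz functions, $F$ is $b$-Lipschitz for $d_H$.

We claim that the minimum is always attained at a nearby core. Suppose $C$ is an active $R$-core with $\ell=d_H(p,C)>R$. Choose $x\in C\cap S$. By (ii), $1\le d_H(x,p)\le(\sigma+1)\ell$. Let $R'$ be the least power of two with $R'\ge2d_H(x,p)$. Then $R'\le R_{\max}$ and $R'\le4(\sigma+1)\ell$.

By (i), some $R'$-core $C'$ contains $x$. It is active and satisfies $d_H(p,C')\le R'/2$, so it is nearby. Since $x$ is adjacent or equal to both cores,
$$t_{C'}(p)=g(C')+R'\le g(x)+2R'\le g(C)+R+8(\sigma+1)\ell\le t_C(p).$$
This proves the claim. By (iii), $F(p)$ can be evaluated with $\tilde O(M^\rho)$ dictionary lookups.

For $x\in S$, every nearby active core has $t_C(x)\ge g(C)+R\ge g(x)$, with equality for the $0$-core $\{x\}$. Thus $F=g$ on $S$. The function $f_{uv}=F/(b\sigma_1)$ is 1-Lipschitz for $\ell_1$, and it meets the definition of an oracle with $\gamma=b\sigma_1(\sigma+2)/2=O(\rho^{-3})$. ∎

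To prove the theorem, take $\varepsilon=1/2$ and $h=\lceil3/\rho\rceil$. Normalize with $\bar\kappa$ a sufficiently large constant times $\rho^{-4}$. Build the oracle of Lemma A.5 with parameter $\rho/3$, and run Algorithm 1 with independent randomness.

By Proposition 4.2, the resulting matching has expected cost $O(\gamma h)\,\mathrm{OPT}=O(\rho^{-4})\,\mathrm{OPT}$ on the normalized instance. By Markov's inequality, its cost is at most $1000$ times that bound with probability at least $0.999$. Lemma A.4 transfers the guarantee to the original instance. The failure probabilities sum to less than $0.01$.

**Computational efficiency.** The total time is
$$\tilde O\Big(M^{1+2\rho/3}d+k^{1+\rho/3}\big(mM^{2\rho/3}+kM^{\rho/3}\big)+k^{2+2\rho/3}\Big)=\tilde O\big(M^{1+\rho}d+k^2M^\rho\big).\qquad∎$$
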